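# Stretch-and-Anchor: High Dimensions Reduce the Cost of Label Errors in Learning-Augmented $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning-augmented Euclidean $k$-median clustering, in which a predictor labels the points with an adversarial error rate $\alpha$. Earlier work treats high dimension as an obstacle to a fast running time. We show that it helps the approximation ratio. We define an *effective dimension* $D\geqslant1$ of the optimal clusters, which compares their cost with the cost of their widest one-dimensional projections. We give an algorithm with ratio $1+\frac{16\alpha/\sqrt D+\epsilon}{1-2\alpha}$ whose running time is linear in the input size and polynomial in $1/\epsilon$. It does not need to know $D$. A slower algorithm replaces 16 by 4, and so improves the best published ratio whenever the optimal clusters are not all collinear. Finally, we prove matching hardness. Unless P = NP, the best polynomial-time ratio is
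$$1+\Theta\Big(\min\Big\{1,\frac{\alpha}{(1-2\alpha)\sqrt D}\Big\}\Big)$$
for all $\alpha\in(0,1/2]$ and $D\geqslant1$, with absolute constants.

## 1 Introduction

Given $n$ points in $\mathbb R^d$, the $k$-median problem asks for $k$ centers that minimize the total distance from the points to their nearest centers. It is a standard objective for noisy data. When $k$ and $d$ are both large, it is NP-hard to approximate within some constant factor (Bhattacharya, Goyal, and Jaiswal 2021).

| Methods | Approximation ratio | Time complexity |
|---|---|---|
| Nguyen, Chaturvedi, and Nguyen (2023) | $1+\frac{7\alpha+10\alpha^2-10\alpha^3}{(1-\alpha)(1-2\alpha)}$ | $\tilde O(\frac{nd}{1-2\alpha})$ |
| Cheng et al. (2026) | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | $2^{O(1/(\alpha\epsilon)^4)}nd\log\frac k\delta$ |
| Fan and Shin (2025) | $1+\frac{4\alpha}{1-2\alpha}$ | one exact 1-median per cluster |
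| Theorem 2.1 | $1+\frac{16\alpha/\sqrt D+\epsilon}{1-2\alpha}$ | $nd\cdot\mathrm{poly}(\frac1\epsilon,\log\frac{2k}\delta)$ |
| Theorem 2.6 | $1+\frac{4\alpha/\sqrt D+\epsilon}{1-2\alpha}$ | $n^{O(1/\epsilon^2)}d$ |
| Theorem 3.1 | $1+\Omega(\min\{1,\frac{\alpha/\sqrt D}{1-2\alpha}\})$ | NP-hard |

Table 1: Results for error rate $\alpha<1/2$. Here $\delta$ is the failure probability and $D\geqslant 1$ is the effective dimension.

**Learning-augmented algorithms.** Ergun et al. (2022) proposed to get around this hardness with predicted cluster labels, and handled $k$-median for $\alpha=\tilde O(1/k)$. Nguyen, Chaturvedi, and Nguyen (2023) covered every $\alpha<1/2$. Huang et al. (2025) lowered the ratio with a grid search that is exponential in $d$. The Sample-and-Search algorithm of Cheng et al. (2026) reaches the same ratio in time linear in $d$, by searching only the span of a random sample.

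The smallest published ratio we know of is $1+\frac{4\alpha}{1-2\alpha}$. Fan and Shin (2025) obtain it by taking the median of each predicted cluster. Barak, Gupta, and Talgam-Cohen (2024) proved the same bound for the median of a corrupted point set, and showed that it is tight for that rule.

Their tight example lies on a line, while Sample-and-Search is designed for high-dimensional data. None of the ratios above distinguishes the two situations. This suggests a question: *If the clusters really are high-dimensional, do wrong labels cost less, and by how much?*

**Our key ideas and main contributions.** We show that label errors need only be paid for in one direction per cluster. We first find an *anchor*, a point whose distance from the true center is controlled by the widest one-dimensional projection of the true cluster. To find it, we repeat the greedy selection step of Sample-and-Search under a sequence of norms, each stretched along the directions in which the earlier choices did badly. We then add $2\alpha m$ copies of the anchor to the predicted cluster of size $m$ and take a median. These copies offset the pull of both the wrongly included points and the missing ones.

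Our contributions are the following.

- We divide the loss caused by label errors by $\sqrt D$ (Theorems 2.1 and 2.6). This needs no assumption on the data, since every instance has some $D\geqslant1$. For small $\epsilon$, the linear-time algorithm beats the ratio of Fan and Shin when $D>16$, and the slower one does so when $D>1$.
- We prove that the dependence on $\alpha$, $1-2\alpha$ and $D$ is optimal up to an absolute constant (Theorem 3.1). As $D\to\infty$, the best ratio tends to 1 for every $\alpha<1/2$, but stays bounded away from 1 at $\alpha=1/2$.
- We show that a new selection rule is needed. The plain median and the trimmed cost used by Sample-and-Search both lose $\Omega(\alpha^2)$ however large $D$ is (Proposition 3.5).

### 1.1 Preliminaries

**Notations.** Point sets are multisets and $\|\cdot\|$ is the Euclidean norm. We write $\mathtt{Cost}(P,C)=\sum_{x\in P}\min_{c\in C}\|x-c\|$. The input $X$ has optimal cost $\mathtt{OPT}(X)$, assumed positive. It is attained by clusters $X_1^*,\dots,X_k^*$ with centers $c_1^*,\dots,c_k^*$.

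**Definition 1.1 (learning-augmented $k$-median clustering).** A partition $\tilde X_1,\dots,\tilde X_k$ of $X$ has *error rate* $\alpha$ if
$$|\tilde X_i\cap X_i^*|\geqslant(1-\alpha)\max(|\tilde X_i|,|X_i^*|)\quad\text{for all } i.$$
Given $X$, $\alpha$ and such a partition, the task is to find $k$ centers of small cost.

**Definition 1.2 (width and effective dimension).** The *width* of $P$ around $c$ is
$$\mathtt{Wid}(P,c)=\max_{\|v\|=1}\sum_{x\in P}|\langle x-c,v\rangle|.$$
The *effective dimension* of the optimal clustering is
$$D=\Big(\frac{\mathtt{OPT}(X)}{\sum_i\mathtt{Wid}(X_i^*,c_i^*)}\Big)^2 .$$

We always have $D\geqslant1$, with equality only if every cluster lies on a line. The cluster $\{\pm e_1,\dots,\pm e_d\}$ has $D=d$. The quantity is a first-moment analogue of the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ of a covariance matrix.

We use three standard tools.

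**Proposition 1.1 (matrix multiplicative weights; see Arora and Kale 2007).** *Let $0\preceq G_1,\dots,G_R\preceq I$ be $p\times p$ matrices and let $\eta\in(0,1]$. Let $M_t$ be $\exp(\eta\sum_{j<t}G_j)$ divided by its trace. Then*
$$\lambda_{\max}\Big(\sum_tG_t\Big)\leqslant(1+\eta)\sum_t\operatorname{tr}(M_tG_t)+\frac{\ln p}{\eta}.$$

Indeed, $e^{\eta G_t}\preceq I+\eta(1+\eta)G_t$. By the Golden–Thompson inequality, step $t$ therefore raises $\ln\operatorname{tr}\exp(\eta\sum_jG_j)$ by at most $\eta(1+\eta)\operatorname{tr}(M_tG_t)$.

**Proposition 1.2 (Bubeck 2015, Theorem 3.2).** *For a convex $L$-Lipschitz function on a ball of radius $\rho$, $S$ steps of projected subgradient descent from the center find a point whose value is within $L\rho/\sqrt S$ of the minimum over the ball.*

**Proposition 1.3 (cf. Nesterov 1998).** *If $M\succeq0$ has trace 1, then*
$$\sum_{x\in P}\sqrt{(x-c)^\top M(x-c)}\leqslant\sqrt{\pi/2}\;\mathtt{Wid}(P,c).$$

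To see this, let $g\sim N(0,M)$. The left side equals $\sqrt{\pi/2}\,\mathbb E\sum_x|\langle x-c,g\rangle|$, and $\mathbb E\|g\|\leqslant1$.

### 1.2 Other related work

**Robust estimation.** Diakonikolas et al. (2016) and Lai, Rao, and Vempala (2016) showed that the error of the geometric median under corruption grows with the dimension, and that efficient estimators can largely avoid this. Steinhardt, Charikar, and Valiant (2018) gave guarantees under first-moment conditions. Dong, Hopkins, and Li (2019) used matrix multiplicative weights to filter outliers. Chen, Sridharan, and Steurer (2024) obtained the optimal error near $\alpha=1/2$ under bounded covariance, using sum-of-squares. Minsker and Strawn (2023) studied geometric medians of distributions with large effective rank.

Our anchor builds on this line of work. For $k$-means, a good estimate of the center immediately gives a good cost. For $k$-median, the triangle inequality gives only a loss of order $1/((1-2\alpha)\sqrt D)$, which does not vanish with $\alpha$. The added copies of the anchor supply the missing factor. Adding copies of a predicted point before taking a median is a device from mechanism design (Agrawal et al. 2022).

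**Hardness.** Ergun et al. (2022) and Fan and Shin (2025) prove lower bounds on the number of labels that must be read. Our lower bound holds when all labels are given. One of our constructions uses the embedding of edges as sums of basis vectors from Awasthi et al. (2015).

## 2 Our Algorithm and Theoretical Analysis

Section 2.1 describes the algorithm and states its guarantee, and Section 2.2 proves it. Section 2.3 gives the slower algorithm with the smaller constant.

### 2.1 Our Proposed Algorithm and Main Theorem

Each predicted cluster goes through three stages.

1. **Subspace construction.** We project the cluster onto the affine hull of a small sample. The use of such a flat follows Bădoiu, Har-Peled, and Indyk (2002) and Cheng et al. (2026).
2. **Anchor generation.** Inside the flat, we select one point under each of several stretched norms, and average the selected points.
3. **Anchored median.** Back in $\mathbb R^d$, we approximate the median of the cluster together with the weighted anchor.

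**Algorithm 1: Stretch-and-Anchor**

**Input:** a partition $\tilde X_1,\dots,\tilde X_k$ with error rate $\alpha<1/2$, and $\epsilon,\delta\in(0,1)$.

Set $\zeta=\epsilon/70$. For each $i$, with $P=\tilde X_i$ and $m=|P|$:

1. Draw $\lceil\log_2(2k/\delta)\rceil$ blocks of $s=\lceil1024/\zeta^2\rceil$ independent uniform points of $P$. Let $A$ be the affine hull of all of them, and let $\bar x$ denote the projection of $x$ onto $A$.
2. Run Algorithm 2 to obtain an anchor $a\in A$.
3. Let $\rho$ be the $\lceil(3/4-\alpha)m\rceil$-th smallest distance from $a$ to a point of $P$.
4. Obtain $\hat c_i$ from $\lceil1/\zeta^2\rceil$ steps of projected subgradient descent, over the ball of radius $4\rho$ around $a$, on
$$\Phi(c)=\mathtt{Cost}(P,c)+2\alpha m\|c-a\|.$$

**Output:** $\{\hat c_1,\dots,\hat c_k\}$.

**Algorithm 2: Anchor Generation**

Identify $A$ with $\mathbb R^p$. If $p=0$, return its only point. Set $R=\lceil400\ln(2p)/\zeta^2\rceil$. For $t=1,\dots,R$:

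1. Let $M_t$ be $\exp(\frac1{20}\sum_{j<t}G_j)$ divided by its trace. Define the norm $\|z\|_t=\sqrt{z^\top M_tz}+\zeta\|z\|$.
2. Draw $\lceil22\ln(2kR/\delta)\rceil$ uniform points of $P$. For each drawn point $b$, add up the $\lceil(1-\alpha)m\rceil$ smallest values of $\|\bar x-\bar b\|_t$ over $x\in P$.
3. Let $\ell_t$ be the least of these sums, $a_t$ the point $\bar b$ attaining it, and $N_t\subseteq P$ the points in that sum. If $\ell_t=0$, return $a_t$.
4. Omitting terms with $\bar x=a_t$, set
$$G_t=\frac{\zeta^2}{\ell_t}\sum_{x\in N_t}\frac{(\bar x-a_t)(\bar x-a_t)^\top}{\|\bar x-a_t\|_t}.$$

Return $a=\big(\sum_t\ell_t^{-1}a_t\big)\big/\sum_t\ell_t^{-1}$.

We count real arithmetic operations, and charge $O(p^3)$ for a $p\times p$ matrix exponential.

**Theorem 2.1.** *Let $\alpha<1/2$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every $i$,*
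$$\mathtt{Cost}(X_i^*,\hat c_i)\leqslant\mathtt{Cost}(X_i^*,c_i^*)+\frac{16\alpha\,\mathtt{Wid}(X_i^*,c_i^*)+\epsilon\,\mathtt{Cost}(X_i^*,c_i^*)}{1-2\alpha}.$$
*Its approximation ratio is then at most $1+\frac{16\alpha/\sqrt D+\epsilon}{1-2\alpha}$. The running time is $O(nd\,\epsilon^{-2}\log\frac{2k}\delta)+n\cdot\mathrm{poly}(\frac1\epsilon,\log\frac{2k}\delta)$.*

### 2.2 Proof of Theorem 2.1

There is one lemma for each stage. Lemma 2.3 shows that the flat passes near the true center. Lemma 2.4 shows that the anchor is near the projection of that center. Lemma 2.5 turns these distances into a bound on the cost.

Fix $i$ and write
$$P=\tilde X_i,\quad Q=X_i^*,\quad T=P\cap Q,\quad y=c_i^*,\quad m=|P|,$$
$$F=\mathtt{Cost}(Q,y),\quad W=\mathtt{Wid}(Q,y),\quad\gamma=1-2\alpha .$$
Note that $W\leqslant F$ and $|T|\geqslant\lceil(1-\alpha)m\rceil>m/2$.

**Claim 2.2.** *(a) Any two subsets of $P$ of size at least $(1-\alpha)m$ share at least $\gamma m$ points.*

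*(b) For all points $c$ and $c'$,*
$$\mathtt{Cost}(Q,c)-\mathtt{Cost}(Q,c')\leqslant\mathtt{Cost}(P,c)-\mathtt{Cost}(P,c')+2\alpha m\|c-c'\|.$$

*Proof.* Part (a) is inclusion–exclusion. For (b), the bound $|Q|\leqslant|T|/(1-\alpha)$ gives
$$|P\setminus T|+|Q\setminus T|\leqslant m-\tfrac{\gamma}{1-\alpha}|T|\leqslant2\alpha m.$$
Each of these points changes the difference of costs by at most $\|c-c'\|$. ∎

**Lemma 2.3.** *With probability at least $1-\frac\delta{2k}$, we have $\gamma m\|y-\bar y\|\leqslant\frac43W+\zeta F$.*

*Proof.* Let $T'=\{x\in T:\|x-y\|\leqslant4F/|T|\}$. By Markov's inequality, $|T'|\geqslant\frac34|T|\geqslant\frac38m$. The centroid $\mu$ of $T'$ satisfies
$$|T'|\,\|\mu-y\|=\max_{\|v\|=1}\sum_{x\in T'}\langle x-y,v\rangle\leqslant W.$$
Since $|T|\geqslant\gamma m$, this gives $\gamma m\|\mu-y\|\leqslant\frac43W$.

By Chebyshev's inequality, a block has at least $s/4$ points in $T'$ with probability at least $1-16/s\geqslant3/4$. Given their number, these points are independent and uniform in $T'$. Their centroid $\hat\mu$ lies in $A$ and satisfies
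$$\mathbb E\|\hat\mu-\mu\|^2\leqslant\frac{(8F/m)^2}{s/4}\leqslant\frac{\zeta^2F^2}{4m^2}.$$
So each block gives $\|\hat\mu-\mu\|\leqslant\zeta F/m$ with probability at least $(3/4)^2>1/2$. All blocks fail with probability at most $\delta/(2k)$. If one succeeds, the lemma follows from $\|y-\bar y\|\leqslant\|y-\hat\mu\|$. ∎

The next lemma is the main step. Each $a_t$ is accurate only in its own norm, but their weighted average is accurate in every direction.

**Lemma 2.4.** *For any flat $A$, with probability at least $1-\frac\delta{2k}$, we have $\gamma m\|a-\bar y\|\leqslant3.77\,W+2.21\,\zeta F$.*

*Proof.* Assume $p\geqslant1$, since otherwise $a=\bar y$. Put $U=\sqrt{\pi/2}\,W+\zeta F$. Projection increases neither cost nor width, so Proposition 1.3 gives
$$\sum_{x\in T}\|\bar x-\bar y\|_t\leqslant U\quad\text{in every round.}$$
By Markov's inequality, at least $|T|/11\geqslant m/22$ points $b\in T$ have $\|\bar b-\bar y\|_t\leqslant1.1\,U/|T|$. Each such point satisfies $\sum_{x\in T}\|\bar x-\bar b\|_t\leqslant2.1\,U$. Given the earlier rounds, round $t$ draws none of them with probability at most $\delta/(2kR)$. Hence, with the stated probability,
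$$\ell_t\leqslant2.1\,U\quad\text{for all }t.\tag{1}$$

Let $v\in\mathbb R^p$ be a unit vector. By Claim 2.2(a), $|N_t\cap T|\geqslant\gamma m$. Summing the triangle inequality over $N_t\cap T$ gives
$$\gamma m\,|\langle a_t-\bar y,v\rangle|\leqslant W+\sum_{x\in N_t}|\langle\bar x-a_t,v\rangle|.\tag{2}$$
If $\ell_t=0$, the last sum vanishes and the returned point $a_t$ satisfies the lemma. Otherwise, the Cauchy–Schwarz inequality with weights $\|\bar x-a_t\|_t$ gives
$$\sum_{x\in N_t}|\langle\bar x-a_t,v\rangle|\leqslant\frac{\ell_t}{\zeta}\sqrt{v^\top G_tv}.\tag{3}$$

We now bound the matrices $G_t$. Since $\zeta\|z\|\leqslant\|z\|_t$, we have $\operatorname{tr}G_t\leqslant1$, and so $0\preceq G_t\preceq I$. Since $z^\top M_tz\leqslant\|z\|_t^2$, we have $\operatorname{tr}(M_tG_t)\leqslant\zeta^2$. Proposition 1.1 with $\eta=1/20$ yields
$$\frac1R\sum_tv^\top G_tv\leqslant1.05\,\zeta^2+\frac{20\ln p}R\leqslant1.1\,\zeta^2 .$$
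By concavity, $\sum_t\sqrt{v^\top G_tv}\leqslant1.05\,\zeta R$.

Average (2) with weights proportional to $\ell_t^{-1}$, and apply (3) and (1). We obtain
$$\gamma m\,|\langle a-\bar y,v\rangle|\leqslant W+\frac{1.05\,R}{\sum_t\ell_t^{-1}}\leqslant W+2.205\,U.$$
This holds for every $v$, and $1+2.205\sqrt{\pi/2}<3.77$. ∎

**Lemma 2.5.** *For any anchor $a$,*
$$\mathtt{Cost}(Q,\hat c_i)-F\leqslant(4\alpha+8\zeta)\,m\|a-y\|+32\zeta F.$$

*Proof.* Let $j=\lceil(3/4-\alpha)m\rceil$, and consider moving the center from $a$ to a point $c$ at distance $t$. The cost of each of the $j$ points nearest to $a$ rises by at least $t-2\rho$. The cost of any other point falls by at most $t$. Thus
$$\Phi(c)-\Phi(a)\geqslant(2j-m+2\alpha m)t-2j\rho\geqslant m(t/2-2\rho).$$
So the ball of radius $4\rho$ contains a global minimizer of $\Phi$. As $\Phi$ is $2m$-Lipschitz, Proposition 1.2 gives $\Phi(\hat c_i)\leqslant\Phi(y)+8\zeta m\rho$. With Claim 2.2(b), this yields
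$$\begin{aligned}\mathtt{Cost}(Q,\hat c_i)-F&\leqslant8\zeta m\rho+2\alpha m\big(\|y-a\|-\|\hat c_i-a\|+\|\hat c_i-y\|\big)\\&\leqslant8\zeta m\rho+4\alpha m\|a-y\|.\end{aligned}$$

It remains to bound $\rho$. At least $|T|-j+1\geqslant m/4$ points of $T$ are at distance at least $\rho$ from $a$. One of them is within $4F/m$ of $y$. Hence $m\rho\leqslant m\|a-y\|+4F$. ∎

***Proof of Theorem 2.1.*** By a union bound, Lemmas 2.3 and 2.4 hold for all clusters with probability at least $1-\delta$. The vectors $a-\bar y$ and $y-\bar y$ are orthogonal, so
$$\gamma m\|a-y\|\leqslant\sqrt{3.77^2+(4/3)^2}\;W+\sqrt{2.21^2+1}\;\zeta F\leqslant4W+2.5\,\zeta F.$$
Substituting into Lemma 2.5 and using $W\leqslant F$ gives
$$\mathtt{Cost}(Q,\hat c_i)-F\leqslant\frac{16\alpha W+(5+32+20\zeta+32)\zeta F}{\gamma}\leqslant\frac{16\alpha W+\epsilon F}\gamma .$$
The widths of the clusters add up to $\mathtt{OPT}(X)/\sqrt D$, so summing over $i$ gives the ratio.

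For the running time, note that $p\leqslant m$ and $p=O(\epsilon^{-2}\log\frac{2k}\delta)$. Finding a basis of $A$ and projecting $P$ takes $O(mdp)$ time. Algorithm 2 works in $\mathbb R^p$ and, with linear-time selection, takes $m\cdot\mathrm{poly}(\frac1\epsilon,\log\frac{2k}\delta)$ time. The descent takes $O(md/\epsilon^2)$ time. The sizes $m$ add up to $n$. ∎

### 2.3 A Selection Rule with a Smaller Constant

With more time, we can recover the constant of Fan and Shin (2025), with the width in place of the cost. The rule below tests each candidate only along the directions to the other candidates, in the manner of minimum distance estimates (Devroye and Lugosi 2001).

**Theorem 2.6.** *For $\alpha<1/2$ and $\epsilon\in(0,1)$, a deterministic algorithm achieves ratio $1+\frac{4\alpha/\sqrt D+\epsilon}{1-2\alpha}$ in time $n^{O(1/\epsilon^2)}d$.*

*Proof.* Let $S=\lceil4/\epsilon^2\rceil$, and let $\mathcal L$ be the set of centroids of all $S$-tuples from $X$. For $c\in\mathcal L$ and a unit vector $v$, add up the $\lceil(1-\alpha)m\rceil$ smallest values of $|\langle x-c,v\rangle|$ over $x\in P$. Let $\phi(c)$ be the largest such sum over the directions $v$ from $c$ to the other points of $\mathcal L$. The algorithm returns
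$$\hat c_i=\arg\min_{c\in\mathcal L}\ \Big(\mathtt{Cost}(P,c)+\frac{2\alpha}\gamma\phi(c)\Big).$$

We first show, by Maurey's sampling argument, that some $q\in\mathcal L$ has $|Q|\,\|q-y\|\leqslant\epsilon F/2$. If $y\in Q$, take $q=y$. Otherwise $\sum_{x\in Q}(x-y)/\|x-y\|=0$, because $y$ is a median of $Q$. Draw $x\in Q$ with probability proportional to $1/\|x-y\|$. Then $\mathbb Ex=y$ and
$$\mathbb E\|x-y\|^2=\frac{F}{\sum_{x\in Q}\|x-y\|^{-1}}\leqslant\frac{F^2}{|Q|^2}.$$
The centroid of $S$ independent draws therefore has the required property with positive probability.

This point satisfies $\mathtt{Cost}(Q,q)\leqslant F+\epsilon F/2$ and $\phi(q)\leqslant\mathtt{Wid}(T,q)\leqslant W+\epsilon F/2$. If $\hat c_i\neq q$, consider the two trimmed sums along the line through $\hat c_i$ and $q$. By Claim 2.2(a) they have at least $\gamma m$ points in common, so
$$\gamma m\|\hat c_i-q\|\leqslant\phi(\hat c_i)+\phi(q).$$
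This is also true if $\hat c_i=q$. By Claim 2.2(b) and the choice of $\hat c_i$,
$$\mathtt{Cost}(Q,\hat c_i)-\mathtt{Cost}(Q,q)\leqslant\frac{2\alpha}\gamma\big(\phi(q)-\phi(\hat c_i)\big)+\frac{2\alpha}\gamma\big(\phi(\hat c_i)+\phi(q)\big)=\frac{4\alpha}\gamma\phi(q).$$
Since $1+4\alpha/\gamma\leqslant2/\gamma$, we get $\mathtt{Cost}(Q,\hat c_i)\leqslant F+(4\alpha W+\epsilon F)/\gamma$. Summing over the clusters completes the proof. ∎

## 3 Lower Bounds

Let $\psi(\alpha,D)=\min\{1,\frac{\alpha}{(1-2\alpha)\sqrt D}\}$, with $\psi(1/2,D)=1$.

**Theorem 3.1.** *There is an absolute constant $\beta_0>0$ such that, for all fixed $\alpha\in(0,1/2]$ and $D\geqslant1$, it is NP-hard to approximate learning-augmented $k$-median with error rate $\alpha$ within $1+\beta_0\psi(\alpha,D)$. This holds even if $\mathtt{Cost}(X_i^*,c_i^*)\geqslant\sqrt D\,\mathtt{Wid}(X_i^*,c_i^*)$ for every $i$.*

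When $\psi<1$, Theorem 2.6 gives ratio $1+5\psi$. When $\psi=1$, a constant-factor algorithm that ignores the labels suffices (Arya et al. 2001). So, unless P = NP, the best polynomial-time ratio on instances of effective dimension at least $D$ is $1+\Theta(\psi(\alpha,D))$.

The labels and widths must be correct for an *exactly* optimal clustering, with centers allowed anywhere in space. We therefore first build instances whose near-optimal solutions are tightly constrained, and then raise their effective dimension.

**Definition 3.1.** An *$\alpha$-rigid instance* consists of an integer point set $Y$, a predicted partition into $k$ nonempty parts, integer points $\mu_1,\dots,\mu_k$ called markers, and numbers $w_1,\dots,w_k\geqslant1$. We require that any $k$ centers of cost at most $\mathtt{OPT}(Y)+1/|Y|$, in any Euclidean space containing $Y$, can be numbered so that:

- **(R1)** $\|c_j-\mu_i\|^2\geqslant\|c_i-\mu_i\|^2+\frac12$ for all $j\ne i$.
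- **(R2)** For every nearest-center partition $Y_1,\dots,Y_k$, the prediction has error rate $\alpha$, and $\mathtt{Wid}(Y_i,c_i)\leqslant w_i$ for all $i$.

The following three lemmas are proved in Appendix A. In the last two, $\Gamma$ is a cubic graph with $\nu$ vertices and maximum cut size $\mathrm{mc}(\Gamma)$.

**Lemma 3.2.** *Fix $D\geqslant1$ and $\alpha\leqslant 1/2$. From an $\alpha$-rigid instance with polynomially bounded numbers, one can construct in polynomial time an instance $X$ satisfying the promises of Theorem 3.1, and integers $r$ and $h\leqslant4\sqrt D\sum_iw_i$, such that*
$$\big|\mathtt{OPT}(X)/r^2-\mathtt{OPT}(Y)-h\big|\leqslant1.$$

**Lemma 3.3.** *For integers $L\geqslant160$ and $N\geqslant\max\{5000,3/\alpha\}$, one can construct from $\Gamma$ an $\alpha$-rigid instance with $\sum_iw_i=NL\nu$ and*
$$\Big|\mathtt{OPT}(Y)-(2N+9L)\nu+\tfrac43\mathrm{mc}(\Gamma)\Big|\leqslant\Big(\frac1{2L}+\frac{18}N\Big)\nu .$$

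**Lemma 3.4.** *For an integer $g\geqslant1$ with $1-2\alpha\leqslant\frac1{141g}$, one can construct from $\Gamma$ an $\alpha$-rigid instance with $\sum_iw_i=85g^3\nu$ and*
$$\mathtt{OPT}(Y)=(76g^4+g^3)\nu+(\sqrt2-1)\,g^4\big(\tfrac32\nu-\mathrm{mc}(\Gamma)\big).$$

***Proof of Theorem 3.1.*** There is a constant $\kappa>0$ such that estimating $\mathrm{mc}(\Gamma)$ within $\kappa\nu$ is NP-hard for cubic graphs (Berman and Karpinski 1999). By Lemma 3.2, a $(1+\beta)$-approximation for $X$ with $\beta\leqslant1$ determines $\mathtt{OPT}(Y)$ within
$$\beta\Big(\mathtt{OPT}(Y)+4\sqrt D\sum_iw_i\Big)+O(1).\tag{4}$$

Suppose first that $\gamma=1-2\alpha>1/141$. Apply Lemma 3.3 with an absolute constant $L$ and with $N=O(1/\alpha)$, chosen so that $\frac1{2L}+\frac{18}N\leqslant\kappa/2$. Then (4) is $O(\beta\nu\sqrt D/\alpha)+O(1)$. If $\beta$ is a small constant multiple of $\alpha/\sqrt D$, we recover $\mathrm{mc}(\Gamma)$ within $\kappa\nu$ for large $\nu$. In this range $\psi\leqslant141\alpha/\sqrt D$, so the theorem follows.

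Suppose next that $\gamma\leqslant1/141$. Apply Lemma 3.4 with $g=\lfloor1/(141\gamma)\rfloor$, or with $g=\lceil\sqrt D\rceil$ if $\gamma=0$. Dividing (4) by $(\sqrt2-1)g^4$, we recover $\mathrm{mc}(\Gamma)$ within $O(\beta\nu(1+\sqrt D/g))+O(1)$. This is at most $\kappa\nu$ if $\beta$ is a small constant multiple of $\min\{1,g/\sqrt D\}$, which is $\Omega(\psi)$. ∎

Our last result, also proved in Appendix A, concerns the earlier selection rules. The *trimmed cost* of a center $c$ is the sum of its $\lceil(1-\alpha)|\tilde X_i|\rceil$ smallest distances to $\tilde X_i$. Sample-and-Search minimizes this quantity over its grid.

**Proposition 3.5.** *Fix $\alpha\in(0,1/2)$. For every sufficiently large integer $D$, there is an instance with $k=2$, error rate $\alpha$ and effective dimension $D$ on which both of the following rules have ratio at least $1+\alpha^2/3$: take the median of each predicted cluster, or take the point of least trimmed cost.*

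## 4 Conclusion and Future Work

We have determined, up to an absolute constant, the loss that label errors cause in $k$-median clustering as a function of the error rate and the effective dimension. Up to an additive $\epsilon$, this loss is achieved in time linear in $n$ and $d$. Our results are theoretical, and they give no improvement when $D=1$.

Several questions remain. Can the constant 4 be reached in linear time, and what is the best constant? Can the additive $\epsilon$ be removed while keeping the running time nearly linear? How large is $D$ on common benchmarks?

## A Missing Proofs for the Lower Bounds

We repeatedly use the following fact. If $c\neq0$ and $u=c/\|c\|$, then for every $x$,
$$\|x\|^2-\|x-c\|^2=2\|c\|\langle x,u\rangle-\|c\|^2\leqslant\langle x,u\rangle^2.\tag{5}$$

### A.1 Proof of Lemma 3.2

**Construction.** Let $h_i=\lceil(w_i+1)\sqrt D\rceil+1\leqslant4w_i\sqrt D$ and $h=\sum_ih_i$. Let $\Lambda$ be a polynomial upper bound on both $\mathtt{OPT}(Y)+1$ and the diameter of $Y\cup\{\mu_1,\dots,\mu_k\}$. Choose a polynomially large integer $r>4\Lambda$ with
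$$kr+h\Lambda^2\leqslant r^2/|Y|\qquad\text{and}\qquad2\Lambda hr+r\sqrt{hr}\leqslant r^2 .$$
The set $X$ contains $r^2$ copies of each point of $Y$, with the same label. For each $i$, it also contains $h_ir$ *far points* $\mu_i+re$ with label $i$. Each far point uses its own new basis vector $e$.

**The optimal cost.** For any center $c$,
$$\sum_{x\text{ far}}(r-\|x-c\|)_+\leqslant r.\tag{6}$$
Indeed, let $z$ be the component of $c$ in the new coordinates, so that $\|x-c\|\geqslant\|re-z\|$. If $z=0$, every term vanishes. Otherwise (5) bounds the term of $x$ by $r\langle e,z\rangle^2/\|z\|^2$, and these bounds add up to $r$.

It follows that any set $C$ of $k$ centers has
$$\mathtt{Cost}(X,C)\geqslant r^2(\mathtt{Cost}(Y,C)+h)-kr.$$
Optimal centers for $Y$ can be taken in its convex hull. They serve each far point at distance at most $\sqrt{r^2+\Lambda^2}\leqslant r+\Lambda^2/r$, so
$$\mathtt{OPT}(X)\leqslant r^2(\mathtt{OPT}(Y)+h)+h\Lambda^2.$$
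These two bounds prove the estimate for $\mathtt{OPT}(X)$. They also show that optimal centers for $X$ cost at most $\mathtt{OPT}(Y)+1/|Y|$ on $Y$, so (R1) and (R2) apply to them.

**The optimal clusters.** Fix such centers, and a nearest-center partition $X_1^*,\dots,X_k^*$ that keeps the $r^2$ copies of each point together. Each $c_j$ is a median of $X_j^*$. It lies in the convex hull of $X_j^*$, so its new coordinates are nonnegative. By (R2), $X_j^*$ contains the $r^2$ copies of some point of $Y$, and this point is within $\Lambda$ of $c_j$.

Suppose that a far point $x=\mu_i+re$ lies in $X_j^*$ with $j\ne i$. Let $t=\langle c_j,e\rangle$. All other points have $e$-coordinate zero. If $t>0$, moving $c_j$ in direction $-e$ changes the cost of $X_j^*$ at rate at most $1-r^2t/\Lambda$. Optimality therefore forces $t\leqslant\Lambda/r^2$. By (R1),
$$\|x-c_j\|^2-\|x-c_i\|^2\geqslant\tfrac12-2rt>0,$$
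a contradiction. So all far points are labeled correctly, and the error rate is still $\alpha$.

Finally, $\|c_i-\mu_i\|\leqslant2\Lambda$ gives
$$\mathtt{Wid}(X_i^*,c_i)\leqslant r^2w_i+2\Lambda h_ir+r\sqrt{h_ir}\leqslant(w_i+1)r^2.$$
By (6), $\mathtt{Cost}(X_i^*,c_i)\geqslant h_ir^2-r\geqslant\sqrt D\,(w_i+1)r^2$. ∎

### A.2 Proof of Lemma 3.3

**Construction.** Let $k=\nu$, and take orthonormal vectors $e_i,f_i$ for the vertices $i$ of $\Gamma$. Set $\mu_i=Le_i$ and $w_i=NL$. The set $Y$ has two kinds of points.

- For each vertex $i$, there are $N$ copies of each of the *heavy points* $\mu_i\pm f_i$, labeled $i$.
- For each edge $ij$, there are two *light points* $L(e_i+e_j)\pm2L(f_i+f_j)$, labeled $i$ or $j$ arbitrarily.

A light point has norm $\sqrt{10}L$. It is at distance $3L$ from $\mu_i$ and $\mu_j$, and at distance $\sqrt{11}L$ from the other markers.

Any point $c$ is within $3.05L$ of at most 68 light points. This is clear for $c=0$. Otherwise let $u=c/\|c\|$, $a_i=\langle u,e_i\rangle$ and $b_i=\langle u,f_i\rangle$. As $\Gamma$ is cubic,
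$$\sum_{x\text{ light}}\langle x,u\rangle^2=2L^2\sum_{ij}\big[(a_i+a_j)^2+4(b_i+b_j)^2\big]\leqslant48L^2 .$$
By (5), each light point within $3.05L$ of $c$ contributes at least $0.6975L^2$ to this sum.

**Rigidity.** Given $k$ centers, call $i$ *covered* if some center is within $L/20$ of $\mu_i$. In that case let $c_i$ be the center nearest to $\mu_i$. Suppose that $b\geqslant1$ vertices are uncovered. Then $b$ centers are spare, and we move them to the uncovered markers. The cost changes as follows.

- The heavy points of each uncovered vertex save at least $2N(L/20-2)$ in total.
- A heavy point of a covered vertex $i$ loses at most 2, by the choice of $c_i$. It loses anything only if a spare center was within $L/20+2$ of $\mu_i$. Each spare center is this close to at most one marker, so the total loss is at most $4Nb$.
- Every light point now costs at most $3.05L$. So at most $68b$ light points lose anything, and each loses at most $3.05L$.

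The net saving is at least $b(NL/10-8N-208L)>1$. Hence every solution of cost at most $\mathtt{OPT}(Y)+1$ covers all vertices, and (R1) follows.

In such a solution, $Y_i$ consists of the $2N$ heavy points of $i$ and some of the six light points of its edges. The same is true of the predicted part $i$. The error rate is therefore at most $6/(2N+6)\leqslant\alpha$. Also $\mathtt{Wid}(Y_i,c_i)\leqslant2N(L/20+1)+6\cdot3.05L\leqslant NL$. This proves (R2).

**The optimal cost.** For $s\in[-1,1]$, the distance from $\mu_i+sf_i$ to an incident light point of sign $\pm$ is $\sqrt{9L^2\mp4Ls+s^2}$. This lies between $3L\mp\frac23s$ and $3L\mp\frac23s+\frac1{6L}$. So the centers $\mu_i+s_if_i$ have cost
$$(2N+9L)\nu-\tfrac23\sum_{ij}|s_i-s_j|+\xi,\qquad0\leqslant\xi\leqslant\frac{\nu}{2L}.$$
By convexity, the maximum of $\sum_{ij}|s_i-s_j|$ over $[-1,1]^\nu$ is $2\,\mathrm{mc}(\Gamma)$. This gives the upper bound on $\mathtt{OPT}(Y)$.

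For the lower bound, take an optimal solution, and let $c_i$ be at distance $t$ from the segment $[\mu_i-f_i,\mu_i+f_i]$. Its heavy points cost at least $2N\sqrt{1+t^2}$. Projecting $c_i$ onto the segment thus raises the cost by at most
$$6t+2N-2N\sqrt{1+t^2}\leqslant2N-2\sqrt{N^2-9}\leqslant18/N.$$
Doing this for every $i$ completes the proof. ∎

### A.3 Proof of Lemma 3.4

**Construction.** Put $B=g^2$, $J=70B$, $K=\nu B$ and $k=K+1$. There are $2K$ *sites* $(i,\sigma,b)$, where $i$ is a vertex of $\Gamma$, $\sigma\in\{+,-\}$ and $b\in[B]$. They form $K$ *pairs* $\{(i,+,b),(i,-,b)\}$. Define a multigraph $H$ on the sites with the following edges:

- one edge between $(i,\sigma,b)$ and $(j,\sigma,b')$, for every edge $ij$ of $\Gamma$ and all $\sigma,b,b'$;
- three edges between $(i,+,b)$ and $(i,-,b')$, for all $i,b,b'$;
- $g$ further *special* edges inside each pair.

Every site has degree $6B+g\leqslant7B$.

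Identify each site $s$ with a basis vector $e_s$. The set $Y$ contains $J$ copies of each $e_s$, and one point $e_s+e_{s'}$ for each edge $ss'$ of $H$. It also contains copies of the origin, twice as many as all the other points together.

Each pair $\{s,s'\}$ gives a predicted part, made of its $2J$ site copies and its $g$ special edge points. This part has marker $e_s+e_{s'}$ and $w=7g$. All remaining points form the last part, which has marker $0$ and $w=78g^3\nu$.

**Centers at sites.** For a set $Z$ of $K$ sites, let $\mathrm{miss}(Z)$ be the number of edges of $H$ with no endpoint in $Z$. Then
$$\mathtt{Cost}(Y,Z\cup\{0\})=KJ+K(6B+g)+(\sqrt2-1)\,\mathrm{miss}(Z).\tag{7}$$
Let $\theta=\frac32\nu-\mathrm{mc}(\Gamma)$. If $(\sigma_i)$ is a maximum cut, the set of all sites $(i,\sigma_i,b)$ misses exactly $B^2\theta$ edges.

Conversely, every $Z$ misses at least $B^2\theta$ non-special edges. To see this, choose an independent uniform representative $(i,\sigma,b)$ for each $(i,\sigma)$. Let $n_2$ and $n_0$ count the vertices $i$ with two and with no representatives outside $Z$. Since $|Z|=K$, we have $\mathbb En_2=\mathbb En_0$.

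Give each vertex the sign of a representative outside $Z$ if it has one, and any sign otherwise. At least $\theta$ edges of $\Gamma$ are uncut. Each of them either touches one of the $n_0$ vertices or yields a missed edge of the first kind between representatives. Each of the $n_2$ vertices yields three missed edges of the second kind. So at least $\theta-3n_0+3n_2$ non-special edges between representatives are missed. Each edge of $H$ joins two representatives with probability $1/B^2$, and taking expectations proves the claim.

Thus $\min_Z\mathrm{miss}(Z)=B^2\theta$. A minimizer misses no special edge, so it contains exactly one site of each pair.

**Arbitrary centers.** Let $C$ consist of any $k$ centers, and let $c_0$ be the one nearest to the origin. Moving $c_0$ to the origin saves at least $\|c_0\|$. For each of the other $K$ centers $c$, let $s(c)$ be its nearest site, at distance $t_c$. Let $Z$ be a set of $K$ sites that contains every $s(c)$.

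Define $\mathrm{sav}(c,x)=(\|x\|-\|x-c\|)_+$, the amount that $x$ saves by using $c$ instead of the origin. Put
$$V(c)=\sum_{x\text{ site copy}}\mathrm{sav}(c,x)+\sum_{x\text{ edge point}}\big(\mathrm{sav}(c,x)-\mathrm{sav}(e_{s(c)},x)\big)_+ .$$
The set $Z$ saves $KJ$ on the site copies, so
$$\mathtt{Cost}(Y,C)\geqslant\mathtt{Cost}(Y,Z\cup\{0\})+\|c_0\|+\sum_c\big(J-V(c)\big).\tag{8}$$

We claim that $J-V(c)\geqslant\min\{1,t_c\}$.

- If $t_c\leqslant0.3$, then $c$ saves nothing on other sites or on edges that avoid $s(c)$, since $\sqrt2-0.3>1$ and $\sqrt3-0.3>\sqrt2$. Hence $V(c)\leqslant J(1-t_c)+7Bt_c\leqslant J-t_c$.
- If $t_c>0.3$, we may assume $c\neq0$. By (5), $\mathrm{sav}(c,x)\leqslant\langle x,u\rangle^2/(\|x\|+\|x-c\|)$. The sum of $\langle x,u\rangle^2$ is at most $J$ over the site copies and at most $14B$ over the edge points. Hence $V(c)\leqslant J/1.3+14B/\sqrt2<64B\leqslant J-1$.

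Together with (7) and (8), the claim gives the stated value of $\mathtt{OPT}(Y)$.

**Rigidity.** Let $\tau=1/|Y|<0.01$, and suppose that $C$ costs at most $\mathtt{OPT}(Y)+\tau$. By (8), the set $Z$ is a minimizer, and $\|c_0\|$ and all $t_c$ are at most $\tau$. The sites $s(c)$ are distinct. Otherwise $C$ would pay at least $J(1-\tau)$ for the copies of some site of $Z$, while gaining at most $\tau|Y|=1$ over $Z\cup\{0\}$ on the other points.

So $C$ is obtained from $Z\cup\{0\}$ by moving each center by at most $\tau$. The marker of a pair is at distance 1 from its own site in $Z$, and at least $\sqrt2$ from the other points of $Z\cup\{0\}$. The marker $0$ is at distance 1 from every site. This gives (R1).

All distances from $Y$ to $Z\cup\{0\}$ lie in $\{0,1,\sqrt2,\sqrt3\}$. A nearest-center partition for $C$ is therefore also one for $Z\cup\{0\}$. Moving a center by $\tau$ changes the width of its cluster by at most 1.

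The cluster of $s\in Z$ consists of the $J$ copies of $e_s$, the $g$ special points of its pair, and at most $6B$ other edge points. Its error rate is at most
$$\frac J{2J+g}=\frac12\Big(1-\frac1{140g+1}\Big)\leqslant\alpha.$$
The non-special edge points differ from $e_s$ by basis vectors, each of which occurs at most three times. So the width is at most $\sqrt{18B}+g+1\leqslant7g$.

The cluster of the origin has error rate at most $1/3\leqslant\alpha$. Its nonzero points are supported on the $K$ sites outside $Z$. Its width is thus at most $(J+7B)\sqrt K+1\leqslant78g^3\nu$. This proves (R2). ∎

### A.4 Proof of Proposition 3.5

Let $X_1^*=\{\pm e_1,\dots,\pm e_D\}$, and let $X_2^*$ consist of $10D$ copies of a further basis vector $e_0$. The predictor moves $\lfloor2D\alpha/(1-\alpha)\rfloor$ of these copies to the first cluster, so it has error rate $\alpha$. For every $c$,
$$\sum_{x\in X_1^*}\Big|\|x-c\|-\sqrt{1+\|c\|^2}\Big|\leqslant\sum_{x\in X_1^*}\frac{2|\langle x,c\rangle|}{\sqrt{1+\|c\|^2}}\leqslant4\sqrt D.\tag{9}$$

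An optimal solution has a center at $e_0$, because most points lie there. Let $c$ be the other center. If $\|c\|\leqslant0.4$, then $c$ serves all of $X_1^*$, and each pair $\pm e_j$ pays at least 2. If $\|c\|>0.4$, then (9) shows that the cost exceeds $2D$ for large $D$. So $c=0$ is optimal. The cost is $2D$ and the total width is $2\sqrt D$, so the effective dimension is $D$.

Both rules place the second center at $e_0$. For the first center, minimize the objective of either rule over the sphere $\|c\|=t$. By (9), the result is $(1+o(1))|\tilde X_1|f(t)$ as $D\to\infty$, uniformly in $t$, where
$$f(t)=\lambda\sqrt{1+t^2}+\alpha|1-t|.$$
Here $\lambda=1-\alpha$ for the median and $\lambda=1-2\alpha$ for the trimmed cost. In both cases $f$ is convex and $f'(\alpha)<0$. For large $D$, the selected center therefore has norm greater than $\alpha$. By (9), the solution costs at least
$$2D\sqrt{1+\alpha^2}-4\sqrt D\geqslant(1+\alpha^2/3)\cdot2D.\qquad∎$$
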